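\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\bk}{\bar\kappa}
\DeclareMathOperator{\hub}{hub}

\begin{document}

\title{Algorithm of optimal oracle complexity for smooth, relatively strongly convex-concave saddle point problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Relatively strongly convex-concave saddle point problems}
\institute{}
\maketitle

\begin{abstract}
We study saddle point problems on compact sets that are strongly convex-concave relative to arbitrary strongly convex prox-functions and smooth in the corresponding norms. Let $\kappa_x,\kappa_y\ge1$ be the condition numbers of the two blocks, and let $\gamma=L_{xy}/\sqrt{L_xL_y}$ measure their coupling. We give a Mirror Prox type method that reaches relative accuracy $\epsilon$ after
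$O\big((\sqrt{\kappa_x}+\sqrt{\kappa_y}+(\sqrt\gamma+\gamma)\sqrt{\kappa_x\kappa_y})\ln\frac1\epsilon\big)$
gradient evaluations, with no further logarithms. If the mixed second derivative is available and has normalized Lipschitz constant $\cH$, then $\gamma$ can be replaced by $\min\{\gamma,\ln(2+\cH)\}$. In Euclidean spaces of high dimension both bounds are tight up to absolute constants, even for randomized methods that use derivatives of all orders. Tightness requires $\epsilon$ to be small and, for the second bound, $\cH$ to exceed a fixed power of $\kappa_x\kappa_y/\epsilon$.
\end{abstract}

\section*{Introduction}

Titov \cite{Titov}, building on \cite{Nem,Inex}, proposed a restarted Mirror Prox method for variational inequalities with relatively strongly monotone operators. His motivation was the relatively strongly convex saddle point problem. The reduction to a variational inequality, however, does not exploit the different roles of the two variables. We determine the oracle complexity of the saddle point problem itself, with gradients and with higher derivatives.

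Let $X$ and $Y$ be convex compact subsets of finite-dimensional normed spaces, and put $Z=X\times Y$. Let the prox-functions $d_x,d_y$ be continuous, $1$-strongly convex on $X,Y$, and differentiable at the starting point $z_0=(x_0,y_0)$. Consider the problem
\begin{equation}\label{SP}
\min_{x\in X}\max_{y\in Y}\;F(x,y)=\mu_xd_x(x)+f(x,y)-\mu_yd_y(y),\qquad \mu_x,\mu_y>0 .
\end{equation}
Relative strong convexity and concavity of $F$ mean exactly that $f$ is convex-concave. For $z=(x,y)$ put
$$
d(z)=\mu_xd_x(x)+\mu_yd_y(y),\qquad \|z\|^2=\mu_x\|x\|^2+\mu_y\|y\|^2 .
$$
The Bregman divergence of $d$ is $V(u,z)=d(u)-d(z)-\langle\nabla d(z),u-z\rangle$, and $V_x,V_y$ are those of $d_x,d_y$. Let $V(u,z_0)\le R^2$ for all $u\in Z$. Then the diameter of $Z$ is at most $3R$. Write
$$
\Box_zf(a,b)=f(x+a,y+b)-f(x+a,y)-f(x,y+b)+f(x,y).
$$
The function $f$ is continuously differentiable. We use the following conditions, for all $z$ and $z'=(x+a,y+b)$ in $Z$.
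\begin{enumerate}
\item Convexity, concavity and smoothness in each variable:
\begin{equation}\label{c1}
\begin{aligned}
0&\le\langle\nabla_xf(x+a,y)-\nabla_xf(x,y),a\rangle\le L_x\|a\|^2,\\
0&\le\langle\nabla_yf(x,y)-\nabla_yf(x,y+b),b\rangle\le L_y\|b\|^2 .
\end{aligned}
\end{equation}
\item Coupling: at each $z$ we can obtain a bilinear form $B_z$ such that
\begin{equation}\label{c2}
|\Box_zf(a,b)-B_z[a,b]|\le\tfrac\gamma2\big(L_x\|a\|^2+L_y\|b\|^2\big).
\end{equation}
\item Lipschitz mixed derivative (assumed only where stated):
\begin{equation}\label{c3}
\|\nabla^2_{xy}f(z')-\nabla^2_{xy}f(z)\|\le H\|z'-z\| .
\end{equation}
\end{enumerate}
If $\nabla_yf$ is $L_{xy}$-Lipschitz in $x$, as is usually assumed, then \eqref{c2} holds with $B_z=0$ and $\gamma=L_{xy}/\sqrt{L_xL_y}$. Put
$$
\kappa_x=\frac{L_x}{\mu_x},\qquad\kappa_y=\frac{L_y}{\mu_y},\qquad\bk=\sqrt{\kappa_x\kappa_y},\qquad\cH=\frac{HR}{\sqrt{L_xL_y}} .
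$$
After increasing the constants and exchanging the players if necessary, we assume $\kappa_x\ge\kappa_y\ge1$.

\begin{definition}
A point $(\hat x,\hat y)\in Z$ is an $\varepsilon$-solution of \eqref{SP} if $F(\hat x,y)-F(x,\hat y)\le\varepsilon$ for all $(x,y)\in Z$.
\end{definition}

For $\varepsilon\le R^2/2$ define
$$
\cN(\gamma)=\big(\sqrt{\kappa_x}+(\sqrt\gamma+\gamma)\bk\big)\ln\frac{R^2}{\varepsilon}.
$$

The reduction to a variational inequality gives the factor $\kappa_x+\gamma\bk$ in front of the logarithm \cite{CST,Abl}. More is known in the Euclidean case. Zhang, Hong and Zhang \cite{ZHZ} proved a first-order lower bound with the factor $\sqrt{\kappa_x}+\gamma\bk$, using quadratic functions. Wang and Li \cite{WL}, improving on \cite{LJJ}, obtained a bound which after rescaling is $\cN(\gamma)$ times additional logarithms. Kovalev and Gasnikov \cite{KG} removed the logarithms when there is a single smoothness constant. The recent paper \cite{NC} shows that the rescaled bound of Wang and Li is tight for first-order methods up to logarithmic factors. Second-order methods such as \cite{MS,HO} need no bound on $L_{xy}$, but their estimates grow as a power of the Lipschitz constant of the second derivative.

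We prove the following.
\begin{itemize}
\item Under \eqref{c1} and \eqref{c2}, $O(\cN(\gamma))$ oracle calls suffice in every prox-setup (Theorem~\ref{T1}). To our knowledge, this is new even in the Euclidean case.
\item Under \eqref{c1} and \eqref{c3}, $O(\cN(\ln(2+\cH)))$ second-order calls suffice, however strong the coupling is (Theorem~\ref{T2}). If the conditions hold on the whole space, one mixed Hessian is enough, with a slightly larger logarithm. Theorem~\ref{T3} is an analogue for the variational inequalities of \cite{Titov}.
\item In the high-dimensional Euclidean case, $\Omega(\cN(\min\{\gamma,\ln\cH\}))$ calls are necessary for randomized methods of any order, provided $\varepsilon/R^2$ is small and $\cH\ge(\kappa_x\kappa_yR^2/\varepsilon)^{20}$ (Theorem~\ref{T4}).
\end{itemize}
In this range, therefore, higher derivatives help only when $L_{xy}$ exceeds the order of $\sqrt{L_xL_y}\ln\cH$, and beyond this threshold $L_{xy}$ no longer matters.

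We count oracle calls only. Auxiliary problems, which do not involve the oracle, are solved exactly. The lower bound concerns the worst prox-setup, and we do not claim it for each setup.

\section*{Accelerated Mirror Prox}

For a bilinear form $B$ and pairs $w=(w_x,w_y)$, $u=(u_x,u_y)$, put $S_B(w,u)=B[u_x,w_y]-B[w_x,u_y]$. The basic step is the similar triangles method \cite{GN} with an implicit skew term. All minima are taken over $Z$.

\begin{algorithm}[ht]
\caption{Accelerated prox step {\tt APS}$(\varphi,q,h,B)$}
\label{A1}
\begin{algorithmic}[1]
\REQUIRE continuous convex $\varphi,q,h$, each a function of $x$ plus a function of $y$; a bilinear form $B$; a number of iterations $I$.
\STATE Set $s_i=i(i+1)/2$, $z=v_0=p_0=\arg\min h$, $Q_0=s_Ih/2$.
\FOR{$i=1,\dots,I$}
\STATE Let $\ell_i$ be the linearization of $\varphi$ at $\xi_i=(s_{i-1}p_{i-1}+iv_{i-1})/s_i$.
\STATE Find $v_i$ that minimizes $Q_i=Q_{i-1}+i\big(\ell_i+q+\frac h2+S_B(v_i-z,\cdot-z)\big)$.
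\STATE Set $p_i=(s_{i-1}p_{i-1}+iv_i)/s_i$.
\ENDFOR
\ENSURE $p=p_I$ and the affine function $\ell=\sum_i i\ell_i/s_I\le\varphi$.
\end{algorithmic}
\end{algorithm}

In our use of the algorithm, line 4 with $B=0$ consists of the ordinary prox-mappings of $d_x$ and $d_y$. For $B\ne0$, the point $v_i$ is the unique saddle point of an explicit strongly convex-concave function with the bilinear coupling $iB[x-z_x,y-z_y]$.

\begin{lemma}\label{L1}
Let $|\cdot|$ be a norm such that $\varphi(u)\le\varphi(\xi)+\langle\nabla\varphi(\xi),u-\xi\rangle+\frac12|u-\xi|^2$ on $Z$. Let $h$ be $\lambda$-strongly convex in this norm, with $\min h=0$ and $I^2\lambda\ge8$. Then
$$
\varphi(p)+q(p)+\tfrac12h(p)\le\ell(u)+S_B(p-z,u-z)+q(u)+h(u)\qquad\forall u\in Z .
$$
\end{lemma}
\begin{proof}
Put $\tilde q=q+h/2$. We show by induction that $Q_i(v_i)\ge s_i(\varphi+\tilde q)(p_i)$. This is clear for $i=0$. Every $Q_i$ is $2$-strongly convex, and $S_B(v_i-z,v_i-z)=0$. Also $v_i-v_{i-1}=s_i(p_i-\xi_i)/i$ and $s_i\ge i^2/2$. Hence
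\begin{align*}
Q_i(v_i)&\ge s_{i-1}(\varphi+\tilde q)(p_{i-1})+|v_i-v_{i-1}|^2+i(\ell_i+\tilde q)(v_i)\\
&\ge s_i\big((\ell_i+\tilde q)(p_i)+\tfrac12|p_i-\xi_i|^2\big)\ge s_i(\varphi+\tilde q)(p_i).
\end{align*}
Since $p=\sum_i iv_i/s_I$, the right-hand side of the lemma equals $Q_I(u)/s_I$. \qed
\end{proof}

Let $\tilde f$ satisfy \eqref{c1} and \eqref{c2} with constants $\tilde L_x,\tilde L_y,\gamma$ and forms $\tilde B_z$. Put
$$
\psi(u,w)=\tilde f(u_x,w_y)-\tilde f(w_x,u_y),\qquad |u|^2=\tilde L_x\|u_x\|^2+\tilde L_y\|u_y\|^2 .
$$
Given $q$, $h$ and $z=\arg\min h$, a \emph{Mirror Prox step} is
\begin{equation}\label{step}
(w,\cdot)={\tt APS}\big(\psi(\cdot,z),q,h/4,\tilde B_z\big),\qquad
(p,\ell)={\tt APS}\big(\psi(\cdot,w),q,h,0\big).
\end{equation}
It follows the extragradient step for bifunctions \cite{Inex}, with a longer first half-step as in \cite{She,JT}. By construction $\ell(u)=\ell^x(u_x)-\ell^y(u_y)$, where $\ell^x,\ell^y$ are affine and
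\begin{equation}\label{minor}
\ell^x\le\tilde f(\cdot,w_y),\qquad\ell^y\ge\tilde f(w_x,\cdot).
\end{equation}

\begin{lemma}\label{L2}
Let $h$ be $\lambda$-strongly convex in $|\cdot|$, with $\min h=0$, $\lambda\ge8\gamma$ and $I^2\lambda\ge32$. Then $h+\ell+q-q(w)\ge0$ on $Z$.
\end{lemma}
\begin{proof}
Write $B=\tilde B_z$. Apply Lemma~\ref{L1} to the first call at the point $p$, and to the second call at any $u\in Z$. Adding the two inequalities gives
$$
h(u)+\ell(u)+q(u)-q(w)\ge\tfrac18h(w)+\tfrac14h(p)-\Delta,
$$
where
\begin{align*}
\Delta&=\psi(p,z)-\psi(w,z)-\psi(p,w)+S_B(w-z,p-z)\\
&=(\Box_z\tilde f-B)(w_x-z_x,p_y-z_y)-(\Box_z\tilde f-B)(p_x-z_x,w_y-z_y).
\end{align*}
By \eqref{c2}, $\Delta\le\frac\gamma2(|w-z|^2+|p-z|^2)\le\frac\gamma\lambda(h(w)+h(p))$. \qed
\end{proof}

The main algorithm runs these steps in stages. At each stage the variable $x$ is contracted, as in \cite{DN}, and an affine majorant $U_k$ of $f(x_k,\cdot)$ is subtracted. The majorant plays a role similar to that of the pointwise conjugate in \cite{KG}. It lets the estimates of all stages be summed against one fixed point $u$, so no stage has to be solved accurately.

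\begin{algorithm}[ht]
\caption{Accelerated Mirror Prox ({\tt AMP})}
\label{A2}
\begin{algorithmic}[1]
\REQUIRE $z_0$, $\mu_x,\mu_y,L_x,L_y,\gamma$, a number of stages $K$.
\STATE Set $m=\lceil\sqrt{\kappa_x/\kappa_y}\rceil$, $T=\lfloor16\gamma\kappa_y\rfloor+1$, $I=\lceil8\sqrt{\kappa_y/T}\rceil$.
\STATE Set $\tau_k=2/(\min\{k,2m\}+2)$, $A_0=0$, $A_1=1$, and $A_{k+1}=A_k/(1-\tau_k)$ for $k\ge1$.
\STATE Set $U_0=0$ and $P(x,y)=m^2\mu_xV_x(x,x_0)+\mu_yV_y(y,y_0)$.
\FOR{$k=0,\dots,K-1$}
\STATE Set $f_k(x,y)=f((1-\tau_k)x_k+\tau_kx,y)-(1-\tau_k)U_k(y)$ and $q=\tau_kd$.
\FOR{$t=1,\dots,T$}
\STATE Get $w_t,\ell_t$ from \eqref{step} with $\tilde f=f_k$ and $h=T(P-\min P)/A_{k+1}$.
\STATE Replace $P$ by $P+\frac{A_{k+1}}T\big(\ell_t+q-q(w_t)\big)$.
\ENDFOR
\STATE Set $z_{k+1}=(1-\tau_k)z_k+\frac{\tau_k}T\sum_tw_t$ and $U_{k+1}=(1-\tau_k)U_k+\frac1T\sum_t\ell^y_t$.
\ENDFOR
\ENSURE $z_K=(x_K,y_K)$.
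\end{algorithmic}
\end{algorithm}

The function $f_k$ satisfies \eqref{c1} and \eqref{c2} with the constants $\tau_k^2L_x,L_y,\gamma$ and the forms $\tilde B_{(x,y)}=\tau_kB_{((1-\tau_k)x_k+\tau_kx,\,y)}$. Additive constants do not affect the iterates, so values of $f$ are not needed.

\begin{theorem}\label{T1}
Let $f$ satisfy \eqref{c1} and \eqref{c2}, and let $K=m(j+2)$ for an integer $j\ge1$. Then the output of Algorithm~\ref{A2} satisfies
$$
F(x_K,y)-F(x,y_K)\le2^{-j}V(u,z_0)\qquad\forall u=(x,y)\in Z .
$$
In particular, an $\varepsilon$-solution is found after $O(\cN(\gamma))$ evaluations of the partial gradients of $f$ and of the forms $B_z$.
\end{theorem}
\begin{proof}
For $k\le2m$ we have $A_{k+1}=(k+1)(k+2)/2$, so $\tau_k^2A_{k+1}\le2$. For $k\ge2m$ we have $A_{k+1}=(1+1/m)A_k$ and $m\tau_k\le1$. It follows that for all $k$
$$
\frac{(m^2+A_k)\mu_x}{A_{k+1}}\ge\frac{m^2\tau_k^2\mu_x}2\ge\frac{\tau_k^2L_x}{2\kappa_y},\qquad
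\frac{(1+A_k)\mu_y}{A_{k+1}}\ge\frac{L_y}{2\kappa_y}.
$$
During stage $k$, the function $P$ equals $(m^2+A)\mu_xd_x+(1+A)\mu_yd_y$ plus an affine function, for some $A\ge A_k$. So $h$ is $\lambda$-strongly convex in the norm $|\cdot|$ of $f_k$, with $\lambda=T/(2\kappa_y)$. By the choice of $T$ and $I$, Lemma~\ref{L2} applies. Hence $\min P$ never decreases, and $P\ge0$ throughout.

By \eqref{minor} and convexity in $x$,
$$
U_{k+1}\ge\frac1T\sum_tf\big((1-\tau_k)x_k+\tau_kw_{t,x},\cdot\big)\ge f(x_{k+1},\cdot).
$$
Using this at the previous stage (or $\tau_0=1$ if $k=0$), we get
$$
\ell_t^x(x)\le(1-\tau_k)\big(f(x_k,w_{t,y})-U_k(w_{t,y})\big)+\tau_kf(x,w_{t,y})\le\tau_kf(x,w_{t,y}).
$$
Therefore stage $k$ increases $P(u)$ by at most
$$
\frac{A_{k+1}-A_k}T\sum_t\big(f(x,w_{t,y})+d(u)-d(w_t)\big)-A_{k+1}U_{k+1}(y)+A_kU_k(y).
$$
The point $z_K$ is the average of all the $w_t$, with weights $(A_{k+1}-A_k)/(TA_K)$. Summing over $k$ and using Jensen's inequality, we obtain
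$$
0\le m^2V(u,z_0)+A_K\big(f(x,y_K)+d(u)-d(z_K)-f(x_K,y)\big).
$$
The last bracket equals $F(x,y_K)-F(x_K,y)$. Since $A_K\ge2m^2(1+1/m)^{mj-1}\ge m^22^j$, the inequality of the theorem follows.

One stage uses $4IT$ partial gradients and $T$ forms, and
$$
IT\le T+8\sqrt{\kappa_yT}\le9\sqrt{\kappa_y}+(32\sqrt\gamma+16\gamma)\kappa_y .
$$
It remains to multiply by $K\le2(j+2)\sqrt{\kappa_x/\kappa_y}$ with $j=\lceil\log_2(R^2/\varepsilon)\rceil$. \qed
\end{proof}

\section*{Problems with arbitrarily strong coupling}

Condition \eqref{c1} does not restrict a bilinear term, but it restricts the rest of the coupling almost completely. The halving argument below is classical for functions of the Zygmund class; compare \cite{Rei}.

\begin{lemma}\label{L3}
Under \eqref{c1} and \eqref{c3}, for every integer $j\ge0$,
$$
|\Box_zf(a,b)-\nabla^2_{xy}f(z)[a,b]|\le\tfrac j2\big(L_x\|a\|^2+L_y\|b\|^2\big)+2^{-j}H\|(a,b)\|\,\|a\|\,\|b\| .
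$$
\end{lemma}
\begin{proof}
The quantity $\Box_zf(a,b)-2\Box_zf(a/2,b)$ is the difference of the values at $y+b$ and at $y$ of
$$
f(x+a,\cdot)-2f(x+a/2,\cdot)+f(x,\cdot).
$$
By \eqref{c1}, both values lie in $[0,L_x\|a\|^2/4]$. Halving $b$ in the same way gives
$$
|\Box_zf(a,b)-4\Box_zf(a/2,b/2)|\le\tfrac12\big(L_x\|a\|^2+L_y\|b\|^2\big).
$$
Apply this $j$ times. The number $4^j\Box_zf(2^{-j}a,2^{-j}b)$ is an average of $\nabla^2_{xy}f[a,b]$ over points within distance $2^{-j}\|(a,b)\|$ of $z$. Now use \eqref{c3}. \qed
\end{proof}

\begin{theorem}\label{T2}
Let $f$ satisfy \eqref{c1} and \eqref{c3}.
\begin{enumerate}
\item[(a)] Condition \eqref{c2} holds with $B_z=\nabla^2_{xy}f(z)$ and $\gamma=\lceil\log_2(2+\cH)\rceil+3$. Hence Algorithm~\ref{A2} finds an $\varepsilon$-solution after
$$
O\Big(\sqrt{\kappa_x\kappa_y}\,\ln(2+\cH)\,\ln\frac{R^2}\varepsilon\Big)
$$
evaluations of $\nabla f$ and $\nabla^2_{xy}f$.
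\item[(b)] If \eqref{c1} and \eqref{c3} hold on the whole space, one may take $B_z=\nabla^2_{xy}f(z_0)$ for all $z\in Z$. The same bound then holds with one mixed Hessian and with $\cH$ replaced by $m\cH$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), use Lemma~\ref{L3} with $j=\lceil\log_2(2+\cH)\rceil$ and $\|(a,b)\|\le3R$, and then Theorem~\ref{T1}.

For (b), take $z\in Z\setminus\{z_0\}$ and put $\varrho^2=L_x\|x-x_0\|^2+L_y\|y-y_0\|^2\le2\kappa_xR^2$. Let $L_x\|a\|^2=L_y\|b\|^2=\varrho^2$, so that $\|(a,b)\|\le2mR$. With $j=\lceil\log_2(2+m\cH)\rceil$, the bound of Lemma~\ref{L3} is at most $(j+2)\varrho^2$, both at $z$ and at $z_0$. On the whole space, \eqref{c1} implies that $\nabla_xf$ is $L_x$-Lipschitz in $x$ and $\nabla_yf$ is $L_y$-Lipschitz in $y$. Therefore
$$
|\Box_zf(a,b)-\Box_{z_0}f(a,b)|\le2L_x\|a\|\|x-x_0\|+2L_y\|b\|\|y-y_0\|\le4\varrho^2 .
$$
Thus $\|\nabla^2_{xy}f(z)-\nabla^2_{xy}f(z_0)\|\le(2j+8)\sqrt{L_xL_y}$ on $Z$. Integration gives \eqref{c2} with $\gamma=2j+8$. \qed
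\end{proof}

The same idea applies to general operators. It replaces the three-point smoothness condition of \cite{Titov} by an upper bound on the quantity that defines monotonicity. In the next theorem, $Z$ is any convex compact set in a finite-dimensional normed space, $d$ is continuously differentiable and $1$-strongly convex, and $V(\cdot,z_0)\le R^2$. The method combines the Newton step of \cite{MS} with the strongly monotone Mirror Prox step of \cite{CST}.

\begin{theorem}\label{T3}
Let the operator $g$ have an $H$-Lipschitz Jacobian $g'$, and let
$$
\mu V(u,z)\le\langle g(u)-g(z),u-z\rangle\le L\|u-z\|^2\qquad\forall u,z\in Z .
$$
Put $j=\lceil\log_2(2+HR/L)\rceil$ and $M=70jL$. Define $w_k,z_{k+1}\in Z$ by
\begin{gather*}
\langle g(z_k)+g'(z_k)(w_k-z_k)+M(\nabla d(w_k)-\nabla d(z_k)),u-w_k\rangle\ge0\quad\forall u\in Z,\\
z_{k+1}=\arg\min_u\{\langle g(w_k),u\rangle+MV(u,z_k)+\mu V(u,w_k)\}.
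\end{gather*}
Let $z_*$ solve the variational inequality with the operator $g$. Then $V(z_*,z_N)\le\varepsilon$ after $N=O\big(\frac L\mu\ln(2+\frac{HR}L)\ln\frac{R^2}\varepsilon\big)$ iterations.
\end{theorem}
\begin{proof}
Write $z,w,z^+$ for $z_k,w_k,z_{k+1}$. For $a,b\in Z-z$, put $E(a,b)=\langle g(z+a)-g(z),b\rangle$ and $\sigma=\|a\|^2+\|b\|^2$. The identity
$$
E(a,b)+E(b,a)=E(a,a)+E(b,b)-\langle g(z+a)-g(z+b),a-b\rangle
$$
gives $|E(a,b)+E(b,a)|\le2L\sigma$. Apply this to $(a,b)$ and to $(a/2,b)$. Since $E$ is linear in its second argument, we get $|E(a,b)-4E(a/2,b/2)|\le6L\sigma$. After $j$ halvings,
$$
|E(a,b)-\langle g'(z)a,b\rangle|\le6jL\sigma+2^{-j-1}H\|a\|^2\|b\|\le7jL\sigma .
$$
Take $a=w-z$, first with $b=a$ and then with $b=z^+-z$. This yields
$$
\langle g(w)-g(z)-g'(z)(w-z),w-z^+\rangle\le M\big(V(w,z)+V(z^+,w)\big).
$$
Together with the definition of $w$, it gives $\langle g(w),w-z^+\rangle\le MV(z^+,z)$. The optimality of $z^+$ gives
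$$
\langle g(w),z^+-z_*\rangle+MV(z^+,z)+(M+\mu)V(z_*,z^+)\le MV(z_*,z)+\mu V(z_*,w).
$$
Finally, $\langle g(w),w-z_*\rangle\ge\mu V(z_*,w)$. Hence $(M+\mu)V(z_*,z^+)\le MV(z_*,z)$. \qed
\end{proof}

\section*{Lower bound}

In this section the norms are Euclidean, and $c,C$ denote positive absolute constants whose values may change. Hessians of functions with Lipschitz gradient are understood almost everywhere. The hard functions are chains, in which one oracle call reveals one new pair of coordinates. We build them from
\begin{gather*}
\rho(a)=\tfrac12(|a|-1)_+^2-\tfrac12(|a|-2)_+^2,\qquad\theta(a)=a-\rho(a)\operatorname{sign}a,\\
\hub(a)=a^2-(|a|-3)_+^2,\qquad G(a,b)=ab-\theta(a)\theta(b)+2\rho(a)-2\rho(b),\\
\cE(a,a')=(a-a')^2+2\theta(a)\theta(a')+3\hub(a)+3\hub(a').
\end{gather*}
Here $|\theta|\le3/2$, $0\le\theta'\le\mathbf 1_{|a|<2}$ and $|\theta''|=\rho''=\mathbf 1_{1<|a|<2}$. The following facts are immediate.
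\begin{itemize}
\item $G=0$ on $[-1,1]^2$, and $G-ab$ has a bounded gradient. Moreover, $|G_{ab}|\le1$, $0\le G_{aa}\le4\rho''(a)$ and $0\le-G_{bb}\le4\rho''(b)$.
\item $\cE=4(a^2+a'^2)$ on $[-1,1]^2$. The function $\cE-(a-a')^2$ has a bounded gradient, and it is convex by diagonal dominance.
\end{itemize}

For weak coupling we borrow a design from \cite{NC}: distant coordinates of the chain interact directly at the saddle point. The next lemma provides a link that hides this interaction from derivatives of every order.

\begin{lemma}\label{L4}
There are constants $c_1\in(0,1]$, $c_2$, $c_3$ and a function $\cM(a,a',b,b')$ with Lipschitz gradient that has the following properties.
\begin{enumerate}
\item[(i)] $\cM+3(a-a')^2-3(b-b')^2$ is convex in $(a,a')$ and concave in $(b,b')$.
\item[(ii)] For $|a'|,|b'|\le\frac1{16}$, the function $\cM-c_2(a'^2-b'^2)$ depends only on $(a,b)$. If also $|a|,|b|\le\frac1{16}$, it equals $c_3(a^2-b^2)$.
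\item[(iii)] On the cone $0\le\frac34a\le a'\le a$, $0\le\frac34b\le b'\le b$, the gradient of $\cM$ differs by a bounded vector from that of $c_1b(a-a')-2(a-a')^2+2(b-b')^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a smooth function $\beta$ that equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$. Let $\Lambda$ be a large constant, and put
\begin{gather*}
D=(a-2a')_+^2+2(a'-2a)_+^2+2(-a-a')_+^2,\qquad D_0=4a'^2-4aa',\\
\tilde D(a,a')=D+\beta(a)\beta(a')(D_0-D)+\Lambda\big(\hub(a)+\hub(a')\big).
\end{gather*}
On the set $|a'|<|a|/2$ we have $D=D_0+a^2$ for $a>0$ and $D=D_0+10a^2$ for $a<0$. The cutoff term is supported in $[-2,2]^2$. Hence, for large $\Lambda$, the function $\tilde D$ is convex, and the Hessian of $\tilde D+(a-a')^2$ is uniformly positive definite on
$$
\cS=\{|a'|<|a|/2\}\cup(-3,3)^2 .
$$
Next put
\begin{gather*}
\pi(a,a')=a\,\beta\Big(\frac{16a'^2}{1+a^2}\Big),\qquad\chi=\beta\Big(\frac{64(a'^2+b'^2)}{1+a^2+b^2}\Big),\\
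\Xi(a,v)=(v-a-1)_+^2+(-v-a-1)_+^2,\\
W=G(a,b)-(1-\chi)a'b+\Lambda\big(\Xi(a,\pi(b,b'))-\Xi(b,\pi(a,a'))\big),\\
\cM=c_1W+\tilde D(a,a')-\tilde D(b,b')-2(a-a')^2+2(b-b')^2 .
\end{gather*}
The $k$-th derivatives of $\chi$ and of the cutoff in $\pi$ decay as the $k$-th power of the inverse norm of their arguments. Also $|\Xi_v|\le4|v|$. So $W$ has a bounded Hessian. We choose $c_1\le1/\Lambda$ small enough that the function in (i) has a nonnegative $(a,a')$-Hessian whenever $(a,a')\in\cS$.

Now let $(a,a')\notin\cS$. The support of $\pi$ lies in $\{8a'^2\le1+a^2\}\subset\cS$. Hence the only term that can violate convexity is $c_1\chi a'b$, and only where $32(a'^2+b'^2)\le1+a^2+b^2$. At such a point $|b|>|a|+1$. Indeed, otherwise $32a'^2\le6\max\{1,a^2\}$, which gives $(a,a')\in\cS$. It follows that $16b'^2\le1+b^2$, so $\pi(b,b')=b$ and $\Xi_{aa}(a,\pi(b,b'))\ge2$. The $(a,a')$-Hessian of $\Lambda\big(\Xi(a,\pi(b,b'))+(a-a')^2\big)$ then has eigenvalues at least $\Lambda/2$. For large $\Lambda$ it dominates the Hessian of $\chi a'b$. The same argument gives concavity in $(b,b')$, which proves (i).

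For $|a'|,|b'|\le1/16$ we have $\chi=1$, $\pi(a,a')=a$ and $\pi(b,b')=b$. So $W$ depends only on $(a,b)$, and it vanishes for $|a|,|b|\le1/16$. Moreover,
$$
\tilde D-2(a-a')^2=(\Lambda+2)a'^2-2a^2+\Lambda\hub(a)+(1-\beta(a))(D-D_0).
$$
The last term depends only on $a$ and vanishes for $|a|\le1$. This proves (ii).

Near a point of the cone with all coordinates at least $4$, the functions $\chi$, $\pi$, $D$, $\beta(a)$, $\beta(b)$ and both $\Xi$ terms vanish. So (iii) holds at such points. Adding $4$ to every coordinate preserves the cone and changes both gradients by bounded vectors, which proves (iii) in general. \qed
\end{proof}

For $s,t\in\mathbb R^J$ we call the pair $(s_j,t_j)$ \emph{level} $j$, and we set $s_j=t_j=0$ for $j>J$.

\begin{lemma}\label{L5}
Let $\Gamma\ge0$ and $0<\delta\le\min\{1/16,e^{-\Gamma/4}\}$. There are an integer $r\ge1$ and a number $\nu>0$ with
\begin{equation}\label{nu}
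r\nu\le C,\qquad c\big(\sqrt{\kappa_x}+(\sqrt\Gamma+\Gamma)\bk\big)\le1/\nu\le C(1+\Gamma)\bk,
\end{equation}
such that for every $J>2r$ some function $\Phi$ on $\mathbb R^J\times\mathbb R^J$ has the following properties.
\begin{enumerate}
\item[(A)] $\Phi$ satisfies \eqref{c1} with both constants equal to $1$, and $\nabla_t\Phi$ is $\Gamma$-Lipschitz in $s$.
\item[(B)] There is $c_0\in[0,1]$ such that, for every $k\ge r$, the function $\Phi-\frac{c_0}2(\|s\|^2-\|t\|^2)$ does not depend on the levels $j>k$ on the set $\{|s_j|,|t_j|<\delta\ \forall j\ge k\}$.
\item[(C)] There is $(\sigma,\sigma')\ne0$ such that, at every point $(s_j,t_j)=\lambda e^{-\nu j}(\sigma,\sigma')$ with $\lambda\ge0$, the partial derivatives of $\Phi+\frac{\|s\|^2}{2\kappa_x}-\frac{\|t\|^2}{2\kappa_y}$ in the levels $r<j\le J-r$ are bounded by $C$ in absolute value.
\end{enumerate}
\end{lemma}
\begin{proof}
We give three chains. In each of them, the derivatives of $\Phi$ in (C) agree up to $O(1)$ with those of a quadratic form
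$$
\zeta\sum_jt_j(s_j-s_{j+r})+\mathcal Q(s)-\mathcal Q(t),
$$
where $\partial_j\mathcal Q(s)=-\alpha s_j$ on the exponential sequence. So (C) follows if
\begin{equation}\label{disp}
(\kappa_x^{-1}-\alpha)\sigma=\zeta(e^{r\nu}-1)\sigma',\qquad(\kappa_y^{-1}-\alpha)\sigma'=\zeta(1-e^{-r\nu})\sigma .
\end{equation}
Write $\omega(v)=(e^v-1)(1-e^{-v})=2\cosh v-2$. The bound $c_0\in[0,1]$ always follows from (A), because $c_0$ is a second derivative of $\Phi$ near the origin.

\emph{Chain 1 (any $\Gamma$).} This is a version of Nesterov's function \cite{Nes}. Take $r=1$ and
$$
\Phi=C^{-1}\sum_{j=1}^J\big(\cE(s_j,s_{j+1})-\cE(t_j,t_{j+1})\big).
$$
Properties (A) and (B) follow from those of $\cE$. Here $\zeta=0$ and $\alpha=2\omega(\nu)/C$. System \eqref{disp} holds with $(\sigma,\sigma')=(1,0)$ if $\alpha=1/\kappa_x$. This gives $1/\nu\asymp\sqrt{\kappa_x}$.

\emph{Chain 2 ($\Gamma\ge1$).} Take $r=1$, $p=\lceil\Gamma/4\rceil$ and
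$$
\Psi(a,b)=\sum_{i=0}^{p-1}4^{-i}G(2^ia,2^ib),\qquad\Phi=\frac18\sum_{j=1}^J\big(\Psi(s_j,t_j)+\Psi(-s_{j+1},t_j)\big).
$$
The functions $\rho''(2^ia)$ are nonzero on disjoint sets. Hence $\Psi_{aa}$ and $-\Psi_{bb}$ lie in $[0,4]$, while $|\Psi_{ab}|\le p$. Since $p/4\le\Gamma$, this gives (A). The function $\Psi$ vanishes for $|a|,|b|\le2^{1-p}$, and $2^{1-p}\ge\delta$. This gives (B) with $c_0=0$. The gradient of $\Psi-pab$ is bounded by an absolute constant, so $\zeta=p/8$ and $\alpha=0$. System \eqref{disp} has a nonzero solution if $\omega(\nu)=(\zeta\bk)^{-2}$. This gives $1/\nu\asymp\Gamma\bk$.

\emph{Chain 3 ($C_1/\bk\le\Gamma<1$, with $C_1$ a large constant).} Take $r=\lceil\Gamma^{-1/2}\rceil$ and
$$
\Phi=\frac1{C_2}\sum_{j=1}^J\Big(\frac{\cM(s_j,s_{j+r},t_j,t_{j+r})}{r^2}+3\cE(s_j,s_{j+1})-3\cE(t_j,t_{j+1})\Big).
$$
The form $\sum_j(s_j-s_{j+1})^2-r^{-2}\sum_j(s_j-s_{j+r})^2$ is nonnegative by the Cauchy--Schwarz inequality. So $\Phi$ is convex-concave by Lemma~\ref{L4}(i). Each variable enters at most four terms, and only $\cM$ couples $s$ with $t$. Hence (A) holds for a large absolute constant $C_2\ge1$. Property (B) follows from Lemma~\ref{L4}(ii), because every level $j>r$ enters the same four kinds of terms.

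If $r\nu\le1/4$ and $\sigma,\sigma'>0$, then Lemma~\ref{L4}(iii) applies and gives
$$
\zeta=\frac{c_1}{C_2r^2},\qquad\alpha=\frac{6\omega(\nu)-4r^{-2}\omega(r\nu)}{C_2}\in[0,7\nu^2].
$$
Here we used $v^2\le\omega(v)\le1.1v^2$ for $0\le v\le1/4$. Put $\nu_0=1/(\zeta r\bk)$. For large $C_1$ we have $r\nu_0\le1/4$. Consider the continuous function
$$
\nu\mapsto(\kappa_x^{-1}-\alpha)_+(\kappa_y^{-1}-\alpha)_+-\zeta^2\omega(r\nu).
$$
It is positive for $\nu\le1/(4\bk)$ and nonpositive at $\nu_0$, so it has a root in between. At this root both factors are positive, and \eqref{disp} has a positive solution. Thus $c\sqrt\Gamma\,\bk\le1/\nu\le4\bk$.

If $\Gamma<\min\{1,C_1/\bk\}$, then $(\sqrt\Gamma+\Gamma)\bk\le C\sqrt{\kappa_x}$. So in all cases the applicable chain with the smallest $\nu$ satisfies \eqref{nu}. \qed
\end{proof}

Consider randomized methods whose queries and output lie in $Z$, and whose oracle returns the value and all derivatives of $f$. We hide the chain by a random rotation, as in \cite{WS}.

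\begin{theorem}\label{T4}
There is an absolute constant $c>0$ with the following property. Fix $\mu_x,\mu_y,L_x,L_y,H,R$ with $\kappa_x\ge\kappa_y\ge1$, and fix $\gamma\in[0,\infty]$. Assume
$$
\varepsilon\le cR^2,\qquad\cH\ge(\kappa_x\kappa_yR^2/\varepsilon)^{20}.
$$
Let $n$ be sufficiently large, $X=\{\mu_x\|x\|^2\le R^2\}\subset\mathbb R^n$, $Y=\{\mu_y\|y\|^2\le R^2\}\subset\mathbb R^n$, $d_x=d_y=\frac12\|\cdot\|^2$ and $z_0=0$. Take any method that makes at most
$$
c\,\cN(\min\{\gamma,\ln\cH\})
$$
calls. Then there is $f\in C^\infty$, satisfying \eqref{c1}, \eqref{c3} and $\|\nabla^2_{xy}f\|\le\gamma\sqrt{L_xL_y}$ on the whole space, for which the output $\hat z$ and the saddle point $z_*$ satisfy $\frac12\|\hat z-z_*\|^2>\varepsilon$ with probability at least $0.9$. Such an output is not an $\varepsilon$-solution.
\end{theorem}
\begin{proof}
Rescaling $x$, $y$ and $F$, we may assume $\mu_x=\mu_y=R=1$. This preserves $\kappa_x,\kappa_y,\gamma,\cH$ and $\varepsilon/R^2$. Apply Lemma~\ref{L5} with
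$$
\Gamma=\min\{\gamma,\ln\cH\},\qquad\delta=\cH^{-1/4},\qquad J=\lceil\cH^{1/8}\rceil .
$$
We have $\bk\le\cH^{1/40}$ and $\bk/\varepsilon\le\cH^{1/20}$. For small $c$, the number $\cH$ exceeds any given absolute constant. In particular, \eqref{nu} gives $J>2r$ and $\nu J\ge\cH^{1/20}$.

\emph{The function.} Convolve $\Phi$, in each coordinate, with a fixed even smooth density scaled to $[-\delta/2,\delta/2]$. The result $\tilde\Phi$ satisfies (A), and it satisfies (B) with $\delta/2$. Its gradient differs from $\nabla\Phi$ by at most $(1+\Gamma)\sqrt J\delta\le1$. Its Hessian is Lipschitz with constant $C(1+\Gamma)\sqrt J/\delta$. Put
$$
f_0(x,y)=\delta^2\,\tilde\Phi\big(\sqrt{\kappa_x}\,x/\delta,\ \sqrt{\kappa_y}\,y/\delta\big).
$$
This function satisfies \eqref{c1} and the bound on the mixed derivative. Its whole Hessian is Lipschitz with constant $C\bk^3(1+\Gamma)\sqrt J/\delta^2\le\cH\le H$.

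Let $\tilde z$ be the point corresponding to (C) whose level $j$ has norm $\sqrt{1-e^{-2\nu}}\,e^{-\nu(j-1)}$. Then $\|\tilde z\|\le1$. In the variables $s,t$, its levels $j\ge J-r$ are smaller than $\delta$. So by (B), the bound in (C) extends to all $j>r$. Add to $f_0$ a linear function of the first $r$ levels, so that the derivatives of $F_0=\frac12\|x\|^2+f_0-\frac12\|y\|^2$ in these levels vanish at $\tilde z$. Then
$$
\|\nabla F_0(\tilde z)\|\le C\bk\delta\sqrt J\le\varepsilon .
$$

Let $O_x,O_y$ be independent, uniformly random $n\times J$ matrices with orthonormal columns. In any dimension write $q_0(x,y)=\frac{c_0}2(\kappa_x\|x\|^2-\kappa_y\|y\|^2)$, and define
$$
f(x,y)=q_0(x,y)+(f_0-q_0)(O_x^\top x,O_y^\top y).
$$
This function is $f_0$ on the span of the columns plus $q_0$ on its orthogonal complement. So it satisfies all the required conditions. The levels of $z$ are now those of $(O_x^\top x,O_y^\top y)$, and we identify $\tilde z$ with its image in $Z$. The operator $(\nabla_xF,-\nabla_yF)$ is $1$-strongly monotone and has norm at most $\varepsilon$ at $\tilde z$. Hence $\|z_*-\tilde z\|\le\varepsilon$.

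\emph{The information.} Let the method make $N\le\frac1{8\nu}\ln\frac1\varepsilon$ calls. By \eqref{nu}, this covers the budget in the theorem. For small $c$ we have $e^{-2\nu(r+N)}\ge\sqrt\varepsilon$, while $e^{-2\nu J}\le\varepsilon$. In particular, $r+N<J$.

Put $\iota=\delta^2/(2\bk)$. For $k\ge r$, let $f^{(k)}$ be obtained from $f$ by setting the levels $j>k$ to zero in $f_0-q_0$. It depends only on the first $k$ columns of $O_x$ and $O_y$. By (B), $f=f^{(k)}$ near any point whose coordinates in the levels $j\ge k$ are smaller than $\iota$ in absolute value.

Run the method while answering its $i$-th query $z^i$ according to $f^{(r+i)}$, and call the output $z^{N+1}$. Then $z^i$ depends only on the random seed and on the first $r+i-1$ columns. Given these, each later column is uniform on the unit sphere of a subspace of dimension at least $n-J$. By Chebyshev's inequality, with probability at least $1-2J^2/((n-J)\iota^2)$, all coordinates of each $z^i$ in the levels $j\ge r+i$ are smaller than $\iota$ in absolute value. For large $n$ this probability is at least $0.9$.

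On this event the run coincides with the run on $f$, by induction on $i$. Comparing the levels $j>r+N$ of $\hat z$ and $\tilde z$, we get
$$
\|\hat z-z_*\|\ge\sqrt{\sqrt\varepsilon-\varepsilon}-\sqrt{2J}\,\iota-\varepsilon>\sqrt{2\varepsilon}.
$$
By averaging, the probability bound holds for some fixed $O_x,O_y$. The last claim follows from $F(\hat x,y_*)-F(x_*,\hat y)\ge\frac12\|\hat z-z_*\|^2$. \qed
\end{proof}

If no bound on $H$ is imposed, we may take $\cH\ge e^\gamma$ in Theorem~\ref{T4}. So for $\varepsilon\le cR^2$, Theorem~\ref{T1} is optimal up to an absolute constant for all $\kappa_x,\kappa_y\ge1$ and all $\gamma\ge0$. Under \eqref{c3}, the better of Theorems~\ref{T1} and~\ref{T2} is optimal in the range of Theorem~\ref{T4}.

Finally, for $\kappa_x=\kappa_y=\kappa$, the operator $(\nabla_xF,-\nabla_yF)$ from the proof satisfies the assumptions of Theorem~\ref{T3} with $\mu=2$ and $L=1+\kappa$. Hence that theorem is also optimal up to an absolute constant when $L\ge\mu$, $\varepsilon\le cR^2$ and $HR/L\ge(4L^2R^2/(\mu^2\varepsilon))^{20}$.

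\end{document}
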